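\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\one}{\bm{1}}
\newcommand{\eon}{e^{\mathrm{on}}}
\newcommand{\eoff}{e^{\mathrm{off}}}

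\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{One Phase Is Enough:\\ The Exact Bayes Regret of Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal Bayes regret of the bandits with knapsacks (BwK) problem, including its leading constant. For any number of arms and knapsacks, finitely many outcomes, and any prior with a bounded continuous density, it equals $(c^*+o(1))\log^2T$. The constant $c^*$ is an explicit integral over the instances at which an arm is about to enter the optimal basis of the underlying linear program. This extends the theorem of Lai (1987) to BwK. Although arms and knapsacks play symmetric roles in the linear program, near-degeneracy of the knapsacks contributes only $o(\log^2T)$. The constant is attained, without knowledge of the prior, by the one-phase algorithm that Li, Sun and Ye (2021) conjectured to be optimal, once its confidence intervals are replaced by Kullback--Leibler confidence sets. The same algorithm has the optimal coefficient of $\log T$ on every non-degenerate instance and $O(\sqrt T)$ regret on all instances, which proves their conjecture for these sets. With the original intervals, we obtain $O(\log T)$ and $O(\sqrt{T\log T})$.
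\end{abstract}

\section{Introduction}

The cost of learning in the multi-armed bandit (MAB) problem has three classical descriptions. On a fixed instance it is an explicit multiple of $\log T$ \citep{lai1985}. In the worst case it has order $\sqrt T$ \citep{auer2002,audibert2009}. On average over a prior it is an explicit multiple of $\log^2T$ \citep{lai1987}. The third description links the other two, because every scale of gap between $T^{-1/2}$ and $1$ contributes to the average. In \textit{bandits with knapsacks} (BwK), due to \citet{badanidiyuru2013}, each play also consumes random amounts of several resources, and the process ends when a budget runs out. The worst-case regret is again about $\sqrt T$ \citep{badanidiyuru2013,agrawal2014}. For the general problem, we know of no published Bayes regret bound below this order.

The closest work is \citet{li2021}. Their two-phase algorithm has $O(\log T)$ regret when the underlying linear program (LP) is non-degenerate. The bound is inversely quadratic in three condition numbers of the LP, and its average over a prior is typically $\Omega(\sqrt T)$. They ask which parameters really govern the hardness of an instance. They also propose a one-phase algorithm, which re-solves an optimistic LP with the remaining budget in every period. They conjecture that it is optimal, in the sense of having both the optimal problem-dependent bound and an $O(\sqrt T)$ problem-independent bound.

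We show that the optimal Bayes regret of BwK is $(c^*+o(1))\log^2T$, where
\[
c^*=\frac12\sum_{i=1}^m\ \lim_{a\downarrow0}\frac1a\,\E\big[\sigma_i^2;\ 0<\Delta_i\le a\big].
\]
Here $\Delta_i$ is the reduced cost of arm $i$, and $\sigma_i^2$ is the variance of its reward net of its consumption, valued at the optimal dual prices (Theorem \ref{thm_bayes}). The one-phase algorithm with suitable confidence sets attains $c^*$ for all priors at once. It also has both conjectured properties (Theorem \ref{thm_conj}). One algorithm is therefore optimal for BwK in all three senses.

The main difficulty is that the LP can be nearly degenerate in four ways. An arm can have a small reduced cost or a small weight, and a knapsack can have a small price or a small slack. Only the first occurs in MAB. Under a prior, each quantity is below $a$ with probability of order $a$, so a regret of $\log T/a$ in any of the four cases would change the constant. We show that the last three cases are cheaper than this, and that combinations of cases are negligible. The analysis rests on two symmetric error bounds. The dual one controls the prices computed by the algorithm and gives the exact cost of exploration. The primal one controls the knapsack process uniformly over all instances.

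\textbf{Other related literature:} Logarithmic bounds for BwK and its variants, under non-degeneracy or structural assumptions, appear in \citet{flajolet2015}, \citet{wu2015}, \citet{sankararaman2021} and \citet{kumar2022}. \citet{chen2024} and \citet{xu2026} study re-solving in contextual models. \citet{benyahmed2026} obtains logarithmic and square-root regret with one algorithm, but allows $\tilde O(\sqrt T)$ constraint violation. \citet{burnetas2017} find the optimal coefficient of $\log T$ for one constraint with known costs, and the coefficient in Theorem \ref{thm_conj} has the same form. \citet{ferreira2018} prove $\tilde O(\sqrt T)$ Bayes regret for Thompson sampling with inventory constraints. \citet{atsidakou2023} give finite-time logarithmic Bayes bounds without constraints.

\section{Model and Setup}

There are $m$ arms, $d$ resources and a known horizon $T\ge3$. In period $t$ the algorithm plays an arm $i_t$ and observes a reward and a consumption vector $(r_t,\bC_t)$. The outcomes of arm $i\in[m]$ are independent draws from an unknown distribution $q_i$ with mean $(\mu_i,\bc_i)$. A known null arm $0$ has zero reward and zero consumption. We call $q=(q_1,\dots,q_m)$ the instance and write $\bmu=(\mu_0,\dots,\mu_m)$ and $\bC=(\bc_0,\dots,\bc_m)$.

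\begin{assumption}\label{ass_model}
The budget is $\bm B=T\bb$ with $\bb=b\one$ for a fixed $b\in(0,1]$. The outcomes lie in a known finite set $\Omega\subset[0,1]^{d+1}$ that is not contained in a hyperplane.
\end{assumption}

The last period $\tau$ is either $T$ or the first period in which some budget is exceeded. The reward of a period that exceeds a budget is forfeited. Let $N_i$ be the total number of plays of arm $i$. Let $\OPT$ be the expected reward of the best dynamic policy that knows $q$, and define
\[
\Reg_T(q)=\OPT-\E[\text{total reward}].
\]

As in \citet{lai1987}, the prior is placed on an exponential family. Let $\bm\phi:\Omega\to\mathbb R^k$ be a statistic whose first $d+1$ coordinates are the outcome itself, and suppose that the convex hull of $\bm\phi(\Omega)$ has a non-empty interior $\Theta$. Each $\bth_i\in\Theta$ is the mean of $\bm\phi$ under exactly one distribution $q_i\propto\exp(\bm w\cdot\bm\phi)$. In particular, $(\mu_i,\bc_i)$ are coordinates of $\bth_i$.

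\begin{assumption}\label{ass_prior}
The prior has a bounded continuous density $\pi$ on $\Theta^m$.
\end{assumption}

For $\Omega=\{0,1\}^{d+1}$ and $k=d+1$, rewards and consumptions are independent Bernoulli variables. For $k=|\Omega|-1$, the family contains every distribution with support $\Omega$. The arms may be dependent under the prior. The Bayes regret is $\E_\pi[\Reg_T]$, and Assumption \ref{ass_prior} is used only in statements about the prior.

For $\bb'\ge\bm 0$, consider the LP and its dual,
\begin{align}
V(\bb')&=\max\Big\{\bmu\cdot\bx:\ \bC\bx+\bs=\bb',\ \textstyle\sum_{i=0}^mx_i=1,\ \bx,\bs\ge\bm0\Big\}\label{LP}\\
&=\min\Big\{\lambda+\by\cdot\bb':\ \by\ge\bm0,\ D_i(\lambda,\by)\ge0\text{ for }i=0,\dots,m\Big\},\nonumber
\end{align}
where $D_i(\lambda,\by)=\lambda+\by\cdot\bc_i-\mu_i$. Let $(\bx^*,\bs^*)$ and $(\lambda^*,\by^*)$ be optimal at $\bb$, and put $\Delta_i=D_i(\lambda^*,\by^*)$. Since $\lambda^*\ge0$ and $V(\bb)\le1$, we have $\|\by^*\|_1\le1/b$.

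We write $L=\log T$. The letter $K$ denotes a constant that may change from line to line, and $X\lesssim Y$ means $X\le KY$. Unless stated otherwise, constants depend only on $m,d,b,\Omega$ and, where relevant, the prior. They never depend on $T$.

\section{Primal-dual Perspective on the Bayes Regret}\label{sec_pd}

\subsection{A Generic Regret Lower Bound}

It is convenient to measure regret against the LP. Define
\[
R_T(q)=TV(\bb)+1/b-\E[\text{total reward}].
\]
The following is a version of the regret decomposition of \citet{li2021}.

\begin{lemma}\label{lem_generic}
Every algorithm satisfies $R_T\ge\sum_i\Delta_i\E[N_i]\ge0$. Hence $\OPT\le TV(\bb)+1/b$ and $\Reg_T\le R_T$.
\end{lemma}

\subsection{Symmetry between Arms and Knapsacks}

An instance is \textit{non-degenerate} if \eqref{LP} at $\bb$ has a basis whose $d+1$ basic variables and $m$ non-basic reduced costs are all positive. Let $\cI^*$ and $\cI'$ be the basic and non-basic arms among $0,\dots,m$, and let $\cJ^*$ be the binding knapsacks. The non-basic reduced costs are $\Delta_i$ for $i\in\cI'$ and $y_j^*$ for $j\in\cJ^*$. Denote the smallest by $\Delta_*$ and the second smallest by $\Delta_{**}$, with $\Delta_{**}=\infty$ if $m=1$.

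We describe the stability of this basis by two radii.
\begin{itemize}
\item The \textit{arm radius} $\alpha$ is the largest number in $(0,1]$ such that the basis stays dual feasible when each of $\mu_1,\dots,\mu_m$ moves by at most $\alpha$.
\item The \textit{knapsack radius} $\kappa$ is the largest number in $(0,b]$ such that the basis stays primal feasible when each entry of $\bb$ moves by at most $\kappa$.
\end{itemize}
Let $\cZ(a)$ be the set of $\bb'$ with $b_j'\ge b-a$ for all $j$ and $b'_j\le b+a$ for $j\in\cJ^*$.

\begin{lemma}\label{lem_sym}
For a non-degenerate instance, the following hold.
\begin{itemize}
\item[(a)] For probability vectors $\bx,\bx'$,
\[
\alpha\sum_{i\ge1}|x_i-x_i'|\le\sum_jy_j^*\,|(\bC\bx-\bC\bx')_j|+\sum_i\Delta_i|x_i-x_i'|.
\]
\item[(b)] For every $(\lambda,\by)\in\mathbb R^{d+1}$,
\[
\kappa\|\by-\by^*\|_1\le\sum_ix_i^*\,|D_i(\lambda,\by)|+\sum_js_j^*|y_j|.
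\]
\item[(c)] On $\cZ(\kappa)$ we have $V(\bb')=\lambda^*+\by^*\cdot\bb'$. On $\cZ(\kappa/2)$ the basic solution satisfies $\bx^*/2\le\bx\le2\bx^*$ and $\bs\ge\bs^*/2$.
\item[(d)] $\kappa\Delta_*\lesssim\alpha\le\Delta_*$, and $x_i^*\ge\kappa/2$ for $i\in\cI^*$.
\end{itemize}
\end{lemma}

Parts (a) and (b) are error bounds in the sense of \citet{hoffman1952}, with the two radii as their constants. No singular value of $\bC$ is needed.

\subsection{Key Parameters of the LPs}

The \textit{net reward} of an outcome $(r,\bc)\in\Omega$ is $\ell(r,\bc)=r-\by^*\cdot\bc-\lambda^*$, so that $\E_{q_i}\ell=-\Delta_i$. For $i\in\cI'\setminus\{0\}$ define
\[
\sigma_i^2=\Var_{q_i}(\ell),\qquad \cK_i=\inf\{\KL(q_i,q'):\ \E_{q'}\ell>0\}\in(0,\infty],
\]
where $q'$ ranges over the distributions on $\Omega$. Let $(\lambda^{(i)},\by^{(i)})$ be the dual solution of the LP without arm $i$. Arm $i$ enters the basis when $\mu_i$ crosses $\lambda^{(i)}+\by^{(i)}\cdot\bc_i$. Set
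\begin{equation}\label{cstar}
A_i=\int\Big[\pi(\bth)\,\Var_{q_i}\big(r-\by^{(i)}\cdot\bc\big)\Big]_{\mu_i=\lambda^{(i)}+\by^{(i)}\cdot\bc_i},\qquad c^*(\pi)=\frac12\sum_{i=1}^mA_i .
\end{equation}
The integral is over all coordinates of $\bth$ except $\mu_i$, and the integrand is zero outside $\Theta^m$. In the Bernoulli model the variance is $\mu_i(1-\mu_i)+\sum_j(y_j^{(i)})^2c_{ji}(1-c_{ji})$, and $c^*(\pi)>0$ whenever $m\ge2$ and $\pi>0$. If no knapsack binds, this is Lai's constant.

\begin{lemma}\label{lem_prior}
Under the prior, the instance is almost surely non-degenerate. For all $a,a'>0$,
\[
\prob_\pi(\alpha<a,\ \kappa<a')\lesssim aa',\qquad\prob_\pi(\Delta_*<a)\lesssim a,\qquad\prob_\pi(\Delta_*<a,\ \Delta_{**}<a')\lesssim aa'.
\]
Moreover, $a^{-1}\E_\pi[\sigma_i^2;\,0<\Delta_i\le a]\to A_i$ as $a\downarrow0$.
\end{lemma}

\section{One-Phase Algorithm}\label{sec_alg}

Let $n_i(t)$ be the number of plays of arm $i$ before period $t$, and put $\nu_i(t)=\max\{n_i(t),1\}$. Let $\hat q_{i,n}$ be the empirical distribution of the first $n$ outcomes of arm $i$. With $f(z)=\log z+\sqrt{\log z}$ and $n=n_i(t)$, the confidence set for the column of arm $i$ is
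\begin{equation}\label{conf}
U_i(t)=\Big\{\big(\E_{q'}r+\nu_i(t)^{-1/2},\ \E_{q'}\bc\big):\ n\,\KL(\hat q_{i,n},q')\le f(t/n)\Big\}.
\end{equation}
All distributions $q'$ on $\Omega$ are allowed when $n=0$, and $U_0(t)=\{\bm0\}$. These sets are compact and convex.

\begin{algorithm}[ht]
\caption{One-Phase Adaptive Algorithm with KL Confidence Sets}\label{alg}
\begin{algorithmic}[1]
\State Input: $\bm B$, $T$, $\Omega$. Set $\bm B_1=\bm B$.
\For{$t=1,\dots,\tau$}
\State Set $\bb_t=\bm B_t/(T-t+1)$.
\State Over probability vectors $\bx$ and columns $(\tilde\mu_i,\tilde\bc_i)\in U_i(t)$, solve
\begin{equation}\label{optLP}
\hat V_t=\max\ \textstyle\sum_ix_i\tilde\mu_i\quad\text{s.t.}\quad\sum_ix_i\tilde\bc_i\le\bb_t .
\end{equation}
\State Draw $i_t$ from an optimal $\bx_t$, play it, and set $\bm B_{t+1}=\bm B_t-\bC_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Problem \eqref{optLP} is a convex program over the convex hull of the sets $U_i(t)$. If the sets are Hoeffding boxes, this is Algorithm 2 of \citet{li2021}, with the time constraint and the null arm treated as known. Only the sets have been changed.

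KL confidence sets come from KL-UCB \citep{cappe2013}. The level $\log(t/n)$ was suggested by \citet{garivier2011} and analyzed by \citet{kaufmann2018}. We use it in place of Lai's level $\log(T/n)$ for the following reason. In BwK an inferior arm is compared with a combination of optimal arms whose coefficients can have either sign. Optimism about the optimal arms can therefore cause extra plays of the inferior arm. The level $\log(t/n)$ makes this effect negligible, provided that the optimal arms are played often. The small bonus $\nu_i(t)^{-1/2}$ ensures that they are.

We measure optimism by
\[
\varepsilon_{t,i}=\max_{\bm z\in U_i(t)}\|\bm z-(\mu_i,\bc_i)\|_\infty\le2,\qquad e_t=\sum_ix_{t,i}\varepsilon_{t,i}.
\]
We measure pessimism by a number $p_t\in[0,1]$ such that each $U_i(t)$, $i\ge1$, contains a column with
\begin{equation}\label{pess}
\tilde\mu_i\ge\mu_i+\nu_i(t)^{-1/2}-p_t,\qquad\tilde\bc_i\le\bc_i+p_t\one .
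\end{equation}
Let $\tilde\bC_t$ collect the consumption columns chosen in \eqref{optLP}. The planned slack, the bias and the noise are
\[
\bs_t=\bb_t-\tilde\bC_t\bx_t\ge\bm0,\qquad\bv_t=(\bC-\tilde\bC_t)\bx_t,\qquad\bm\xi_t=\bC_t-\bC\bx_t .
\]
Then $\|\bv_t\|_\infty\le e_t$, and for $t\le\min\{\tau,T-1\}$,
\begin{equation}\label{dyn}
\bb_{t+1}=\bb_t+\frac{\bs_t-\bv_t-\bm\xi_t}{T-t}.
\end{equation}
After period $\tau$ we regard the null arm as played, so $e_t=0$ and $\bm\xi_t=\bm0$.

\begin{lemma}[Concentration]\label{lem_conc}
The numbers $p_t$ can be chosen so that the following hold, where $\Pi(a)=\#\{t:p_t>a\}$.
\begin{itemize}
\item[(a)] For $a>0$, $\ \E\Pi(a)\lesssim a^{-2}$ and $\E\sum_{t,i}x_{t,i}\mathbf 1\{\varepsilon_{t,i}>a\}\lesssim La^{-2}$. Also $\E\sum_te_t\lesssim\sqrt T$.
\item[(b)] There is a random $Z\ge\max\{1,\log L\}$ with $\prob(Z>z)\lesssim L\exp(-z/2)$, and hence $\E Z^2\lesssim L^{1/4}$, such that for all $t$ and $i\ge1$,
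\begin{gather*}
\varepsilon_{t,i}^2\lesssim\frac{Z+\log(t/\nu_i(t))}{\nu_i(t)},\qquad p_t^2\le\frac{Z\exp(Z)}t,\\
\sum_{l\le t}x_{l,i}\le Z\nu_i(t),\qquad\Big\|\sum_{l<t}\frac{\bm\xi_l}{T-l}\Big\|_\infty\le\frac Z{\sqrt{T-t+1}}.
\end{gather*}
\end{itemize}
\end{lemma}

Integrating (a) over the threshold gives the first two bounds below, and the third follows from them:
\begin{equation}\label{excess}
\E\sum_t(p_t-a)_+\lesssim\frac1a,\qquad\E\sum_{t,i}x_{t,i}(\varepsilon_{t,i}-a)_+\lesssim\frac La,\qquad\E\,\#\{t:e_t+p_t>a\}\lesssim\frac L{a^2}.
\end{equation}

\section{Regret Analysis}

\subsection{A Generic Regret Upper Bound}

Following \citet{jasin2012} and \citet{li2021}, we split the horizon when the average remaining budget leaves a neighborhood of $\bb$. For a non-degenerate instance, let
\[
\tau'=\min\{t:\ \bb_t\notin\cZ(\kappa/4)\ \text{ or }\ T-t+1\le9/\kappa\},\qquad H=T-\tau'+1 .
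\]
Those analyses charge a constant for each period after the split. Near degeneracy this is too expensive, so we show that the algorithm keeps working in those periods.

\begin{proposition}\label{prop_generic}
Algorithm \ref{alg} has $R_T\lesssim\sqrt T$ on every instance. On a non-degenerate instance,
\[
R_T\le\E\sum_{t<\tau'}\bD\cdot\bx_t+K\sqrt{L\,\E H}.
\]
\end{proposition}

\subsection{Analysis of the Arms}

Define the index of an arm as its optimistic net reward at the true prices,
\[
I_{t,i}=\max_{(\tilde\mu,\tilde\bc)\in U_i(t)}(\tilde\mu-\by^*\cdot\tilde\bc)-\lambda^*\ \le\ K\varepsilon_{t,i}-\Delta_i,
\]
and let $h_t=\sum_ix_{t,i}(I_{t,i})_+\lesssim e_t$. The algorithm does not know these indices. Lemma \ref{lem_sym}(b) shows that it nevertheless behaves like an index policy.

\begin{proposition}\label{prop_dual}
There is a constant $K$ such that, for $t<\tau'$ and $\omega_t=K(h_t+p_t)/\kappa$:
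\begin{itemize}
\item[(a)] $I_{t,i}\le\omega_t$ for every arm $i$;
\item[(b)] if $x_{t,i}>0$, then $I_{t,i}\ge-\omega_t$;
\item[(c)] if $s_{t,j}>0$, then $y_j^*\le\omega_t$;
\item[(d)] $x_i^*\,\nu_i(t)^{-1/2}\lesssim h_t+p_t$ for $i\in\cI^*\setminus\{0\}$.
\end{itemize}
\end{proposition}

\subsection{Analysis of the Knapsacks}

Lemma \ref{lem_sym}(a) controls the drift in \eqref{dyn}, and with it the length $H$. This gives a bound that holds however ill-conditioned the instance is.

\begin{proposition}\label{prop_uniform}
On every non-degenerate instance, Algorithm \ref{alg} satisfies
\[
R_T\lesssim\frac L{\alpha\,\kappa^{3/4}}+\frac{L^{5/8}}{\kappa\,\alpha^{1/2}}.
\]
In addition, every algorithm satisfies $0\le R_T-\Reg_T\lesssim\min\{\sqrt T,\ L^{1/4}/\kappa\}$.
\end{proposition}

In each term of the first bound, one radius has exponent $1$ and the other has an exponent below $1$. By Lemma \ref{lem_prior} and the cap $\sqrt T$, averaging then costs a single factor $L$. The factor $1/\kappa$ is multiplied only by $L^{5/8}$. This is where the symmetry between arms and knapsacks breaks.

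\subsection{Sharp Bounds}

The next bound covers instances with one small reduced cost, uniformly in its size.

\begin{proposition}\label{prop_wall}
Fix $\gamma,\eta\in(0,1/8)$. If $\kappa\ge\gamma$ and $\Delta_{**}\ge\gamma^2$, then Algorithm \ref{alg} satisfies
\[
R_T\le\sum_{i\in\cI'\setminus\{0\}}\frac{2(\sigma_i^2+\eta)\log_+(T\Delta_i^2)}{(1-4\eta)^2\Delta_i}+K_{\gamma,\eta}\Big(\frac{L^{5/8}}{\Delta_*}+\frac L{\sqrt{\Delta_*}}\Big).
\]
\end{proposition}

A small price $y_j^*$ enters only the error term. Intuitively, dropping an arm stops the flow of information about it, so the decision needs strong evidence. Leaving a knapsack slack does not stop any observation.

\begin{proposition}\label{prop_fixed}
On a fixed non-degenerate instance, Algorithm \ref{alg} satisfies
\[
\limsup_{T\to\infty}R_T/L\le\sum_{i\in\cI'\setminus\{0\}}\Delta_i/\cK_i .
\]
\end{proposition}

Both lower bounds come from one change of measure.

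\begin{proposition}\label{prop_cm}
Let $q$ be non-degenerate and $i\in\cI'\setminus\{0\}$. Let $q'$ differ from $q$ only in arm $i$, with $\zeta=\E_{q_i'}\ell>0$. Then every algorithm satisfies
\[
\exp\big(-\E_q[N_i]\,\KL(q_i,q_i')\big)\lesssim\frac{1+\E_q[N_i]+R_T(q')/\zeta}{\kappa^2T},
\]
where $\ell$ and $\kappa$ are those of $q$.
\end{proposition}

\subsection{Optimality of Algorithm \ref{alg}}

\begin{theorem}[Bayes regret]\label{thm_bayes}
Under Assumptions \ref{ass_model} and \ref{ass_prior}, Algorithm \ref{alg} satisfies
\[
\E_\pi[\Reg_T]=(c^*(\pi)+o(1))\log^2T .
\]
Every algorithm, even one that knows $\pi$, has $\E_\pi[\Reg_T]\ge(c^*(\pi)-o(1))\log^2T$.
\end{theorem}

\begin{theorem}[Problem-dependent and worst-case regret]\label{thm_conj}
Under Assumption \ref{ass_model}, Algorithm \ref{alg} has $\sup_q\Reg_T(q)=O(\sqrt T)$. On every non-degenerate instance,
\[
\lim_{T\to\infty}\frac{\Reg_T(q)}{\log T}=\sum_{i\in\cI'\setminus\{0\}}\frac{\Delta_i}{\cK_i}.
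\]
The same sum is a lower bound on the $\liminf$ for any algorithm whose regret is $o(T^a)$, for all $a>0$, on all non-degenerate instances.
\end{theorem}

The order $\sqrt T$ cannot be improved in general, since the model contains Bernoulli MAB. Hoeffding intervals miss the optimal constants already for MAB, so some change of the confidence sets is necessary. Without any change, the conjectured orders hold up to a factor $\sqrt{\log T}$.

\begin{proposition}\label{prop_box}
Let the outcomes have arbitrary distributions on $[0,1]^{d+1}$. Replace \eqref{conf} by the boxes of radius $\sqrt{2\log T/n_i(t)}$ around the empirical means, intersected with $[0,1]^{d+1}$. Then the regret is $O(\sqrt{T\log T})$ uniformly, and $O(\log T)$ on each non-degenerate instance.
\end{proposition}

The bound of \citet{li2021} has leading term $\log T/\delta^2$ in their gap $\delta$. A pivot on an arm $i\in\cI'$ removes an optimal arm or a slack at a cost of at most $\Delta_i$, so $\delta\le\Delta_i$. When $c^*(\pi)>0$, the event $\delta\le T^{-1/2}$ therefore has probability $\Omega(T^{-1/2})$. Their bound then averages to $\Omega(\sqrt T)$ even after truncation at $T$. It also involves the smallest optimal weight $\chi$ and a singular value of $\bC$. Theorems \ref{thm_bayes} and \ref{thm_conj} show that none of these three parameters belongs in the leading term. At leading order, hardness is determined by the distribution of the net reward under each inferior arm.

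\section{Conclusion}

Optimistic re-solving needs no identification phase. With the sets \eqref{conf}, it attains the exact Bayes constant, the exact problem-dependent constant and the worst-case order in $T$.

We have not optimized the dependence of the lower-order terms, or of the constant in front of $\sqrt T$, on $m$, $d$ and $|\Omega|$. Our bounds on them are not polynomial. Our assumptions also give rewards and consumptions a joint density under the prior. This excludes posted-price models, in which the reward of an arm is a known function of its consumption. Extending Theorem \ref{thm_bayes} to them would require a substitute for Lemma \ref{lem_prior}.

\newpage
\appendix
\renewcommand{\thesubsection}{\Alph{section}\arabic{subsection}}

\section{Proofs of Sections \ref{sec_pd} and \ref{sec_alg}}

\subsection{Proof of Lemma \ref{lem_generic}}
\begin{proof}
Let $\bm M=\sum_{t\le\tau}(\bC_t-\bc_{i_t})$. For any $(\lambda,\by)$, define
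\begin{align}
W(\lambda,\by)&=\sum_{t\le\tau}D_{i_t}(\lambda,\by)+\lambda(T-\tau)+\by\cdot\Big(\bm B+\one-\sum_{t\le\tau}\bC_t\Big)\nonumber\\
&=T(\lambda+\by\cdot\bb)+\by\cdot(\one-\bm M)-\sum_{t\le\tau}\mu_{i_t}.\label{W}
\end{align}
At an optimal dual solution, the three terms in the first line are non-negative. In the second line, $\E\bm M=\bm0$, and $\E\sum_{t\le\tau}\mu_{i_t}$ is at least the expected total reward. Hence $\sum_i\Delta_i\E N_i\le\E W(\lambda^*,\by^*)\le R_T$. The argument also applies to policies that know $q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_sym}}
\begin{proof}
(a) Let $\|\bu\|_\infty\le\alpha$ with $u_0=0$. The reduced costs $\bD(\bu)$ and $\by(\bu)$ of the basis for the rewards $\bmu+\bu$ are affine in $\bu$. They are non-negative at both $\bu$ and $-\bu$, so $|\bD(\bu)-\bD|\le\bD$ and $|\by(\bu)-\by^*|\le\by^*$ entrywise. By the definition of the reduced costs,
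\[
\bu\cdot(\bx-\bx')=(\by(\bu)-\by^*)\cdot\bC(\bx-\bx')-(\bD(\bu)-\bD)\cdot(\bx-\bx').
\]
Take $u_i=\alpha\,\mathrm{sign}(x_i-x_i')$ for $i\ge1$.

(b) In the same way, for $\|\bv\|_\infty\le\kappa$ the basic solution at $\bb+\bv$ satisfies $|\bx(\bv)-\bx^*|\le\bx^*$ and $|\bs(\bv)-\bs^*|\le\bs^*$. We have
\begin{equation}\label{gapid}
\sum_ix_i(\bv)D_i(\lambda,\by)+\by\cdot\bs(\bv)=\lambda-\lambda^*+(\by-\by^*)\cdot(\bb+\bv).
\end{equation}
Subtract this identity at $\bv=\bm0$ from the one at $\bv=\kappa\,\mathrm{sign}(\by-\by^*)$.

(c) Raising a non-binding budget changes only its slack, and increases it. The claims now follow from the bounds on the affine maps $\bx(\bv)$ and $\bs(\bv)$.

(d) The perturbation $\bu=-a\bC_{j,\cdot}$ lowers $y_j^*$ by $a$ for $j\in\cJ^*$. Raising $\mu_i$ by $a$ lowers $\Delta_i$ by $a$ for $i\in\cI'\setminus\{0\}$. Lowering all of $\mu_1,\dots,\mu_m$ by $a$ lowers $\Delta_0$ by $a$ if $0\in\cI'$. Thus $\alpha\le\Delta_*$.

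Conversely, apply (b) to the basic dual solution for $\bmu+\bu$. It gives $\|\by(\bu)-\by^*\|_1\le\|\bu\|_\infty/\kappa$. The equation of any basic arm then bounds the change in $\lambda$, and every reduced cost moves by at most $4\|\bu\|_\infty/\kappa$. So $\alpha\ge\min\{1,\kappa\Delta_*/4\}\gtrsim\kappa\Delta_*$.

Finally, for $i\in\cI^*$ the budget $(\bb-\frac\kappa2\bc_i)/(1-\frac\kappa2)$ is within $\kappa$ of $\bb$. Its basic solution has $i$-th entry $(x_i^*-\frac\kappa2)/(1-\frac\kappa2)$, which must be non-negative.
\end{proof}

\subsection{Proof of Lemma \ref{lem_prior}}
\begin{proof}
The means $(\mu_i,\bc_i)_{i\in[m]}$ have a bounded density on a unit cube, so it suffices to bound volumes. Fix $\bC$ and one of the finitely many bases. The linear map from $(\mu_1,\dots,\mu_m)$ to the $m$ non-basic reduced costs has the inverse $\mu_i=\Delta_0+\by\cdot\bc_i-\Delta_i$, whose determinant is at most $m!$ in absolute value. The optimal reduced costs lie in $[0,K]$. This proves the bounds on $\Delta_*$ and $\Delta_{**}$.

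It also shows that each reduced cost vanishes on a hyperplane of rewards. Each basic variable is a non-zero linear form in $(1,\bb')$, so it vanishes on a hyperplane of budgets or nowhere. Both finite families of hyperplanes depend only on $\bC$. A degenerate instance has $\bmu$ or $\bb$ on one of them. If $\alpha<a\le1$, then $\bmu$ is within $a$ of the first family, and for fixed $\bC$ such rewards have volume $O(a)$. If $\kappa<a'\le b$, then $\bb$ is within $a'$ of the second family. It remains to show that such matrices $\bC$ have volume $O(a')$.

Let $\bm S$ be diagonal with entries in $[1,2]$, and write $\bC=\bm S\bar\bC$. The budget hyperplanes of $\bC$ are the images under $\bm S$ of those of $\bar\bC$. The volume is therefore at most $2^{md}$ times the volume of those $\bar\bC\in[0,1]^{d\times m}$ that have a budget hyperplane within $a'$ of $\bm S^{-1}\bb$. Average over $\bm S$ so that $\bm S^{-1}\bb$ is uniform on $[b/2,b]^d$. Fubini's theorem gives $O(a')$. Letting $a$ or $a'$ tend to zero also shows that degenerate instances form a null set.

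For the last claim, the LP without arm $i$ is almost surely non-degenerate as well. Let $\ell^{(i)}$ be its net reward. Almost surely, $\Delta_i>0$ if and only if $\E_{q_i}\ell^{(i)}<0$. In that case the two LPs have the same optimal basis, and $\Delta_i=\lambda^{(i)}+\by^{(i)}\cdot\bc_i-\mu_i$.

Fix all coordinates except $\mu_i$. The function $\pi\,\Var_{q_i}(\ell^{(i)})$ of $\mu_i$ is bounded, and it is continuous except where $\bth_i\in\partial\Theta$. The hyperplane $\{\E_{q_i}\ell^{(i)}=0\}$ meets $\partial\Theta$ in a null set unless it contains a facet. If it contains a facet, then $\ell^{(i)}$ has one sign on $\Omega$, and its variance tends to zero at the hyperplane. Dominated convergence gives the limit $A_i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_conc}}
\begin{proof}
Draw the outcomes of each arm in advance, and let $G_{i,n}=\KL(\hat q_{i,n},q_i)$. \citet{agrawal2020} proves that $\E\exp(\beta nG_{i,n})\le(1-\beta)^{-(|\Omega|-1)}$ for $0\le\beta<1$. The sequence $\hat q_{i,n}$ is a reverse martingale and $\KL(\cdot,q_i)$ is convex. Doob's inequality with $\beta=z/(1+z)$ gives
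\[
\prob\Big(\sup_{n\ge N}NG_{i,n}\ge z\Big)\lesssim(1+z)^{|\Omega|-1}\exp(-z).
\]
Let $Y_{i,N}=\max_{N\le n<2N}nG_{i,n}$. For $z\ge1$, split $[N,2N)$ into $\lceil z\rceil$ equal intervals. On each, $n$ varies by a factor of at most $1+1/z$, and $z/(1+1/z)\ge z-1$. Hence
\begin{equation}\label{block}
\prob(Y_{i,N}\ge z)\lesssim(1+z)^{|\Omega|}\exp(-z).
\end{equation}

Let $p_t$ be the maximum of $\min\{1,G_{i,n}^{1/2}\}$ over all $i$ and $n\le t$ with $nG_{i,n}>f(t/n)$, or zero if there is no such pair. Then \eqref{pess} holds: use $q'=q_i$ if it is allowed in \eqref{conf}, and otherwise use $q'=\hat q_{i,n}$ and Pinsker's inequality.

(a) If $p_t>a$, then $G_{i,n}>a^2$ and $t<nf^{-1}(nG_{i,n})$ for some $i$ and $n$. So, with $N$ running over the powers of two,
\[
\Pi(a)\le\sum_i\sum_N2Nf^{-1}(Y_{i,N})\,\mathbf 1\{Y_{i,N}>Na^2\}.
\]
We have $f^{-1}(z)\le\exp(z-\sqrt z+\frac12)$. With \eqref{block}, this gives $\E[f^{-1}(Y_{i,N});Y_{i,N}>z]\lesssim(1+z)^{-2}$. Thus $\E\Pi(a)\lesssim\sum_NN(1+Na^2)^{-2}\lesssim a^{-2}$.

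For $n=n_i(t)\ge1$, two applications of Pinsker's inequality give
\begin{equation}\label{epsbound}
\varepsilon_{t,i}^2\lesssim\big(1+nG_{i,n}+\log(t/n)\big)/n .
\end{equation}
Inside an expectation we may replace $x_{t,i}$ by $\mathbf 1\{i_t=i\}$, after which each value of $n$ occurs at most once. Therefore $\E\sum_te_t\lesssim\sum_{n\le T}\sqrt{(1+\log(T/n))/n}\lesssim\sqrt T$. For $a\le2$, the expected number of plays with $\varepsilon_{t,i}>a$ is at most $KL/a^2+\sum_n\prob(G_{i,n}>a^2/K)\lesssim L/a^2$.

(b) Let $Z$ be the maximum of $1$, $\log L$, the $Y_{i,N}$ for powers of two $N\le T$, and
\[
Z_1=\max_{i\ge1,\,t}\frac{\sum_{l\le t}x_{l,i}}{\nu_i(t)},\qquad Z_2=\max_t\sqrt{T-t+1}\,\Big\|\sum_{l<t}\frac{\bm\xi_l}{T-l}\Big\|_\infty .
\]
The process $\exp(\frac12\sum_{l\le t}x_{l,i}-n_i(t+1))$ is a supermartingale, so $\prob(Z_1>2z+4)\le m\exp(-z)$. Next, $\sum_{l<t}(T-l)^{-2}\le2/(T-t+1)$. The maximal Azuma inequality on each block $T-t+1\in[N,2N)$ gives $\prob(Z_2>z)\lesssim L\exp(-z^2/8)$. These two bounds hold for any confidence sets. Together with \eqref{block}, they give the tail of $Z$.

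The bound on $\varepsilon_{t,i}$ follows from \eqref{epsbound}. Any pair in the definition of $p_t$ has $\log(t/n)<Z$, so $p_t^2\le Z/n\le Z\exp(Z)/t$.
\end{proof}

\section{Analysis of Algorithm \ref{alg}}

\subsection{Proof of Proposition \ref{prop_generic}}
\begin{proof}
For the first claim take $\tau'=1$ and $H=T$ in the argument below. Non-degeneracy is then not used. For the second claim, $T-t\ge8/\kappa$ whenever $t<\tau'$. One step therefore lowers any entry of $\bb_t$, or raises a binding entry, by at most $\kappa/4$. So $\bb_{\tau'}\in\cZ(\kappa/2)$. In both cases $\bb_{\tau'}\ge\bb/2$ and $V(\bb_{\tau'})=\lambda^*+\by^*\cdot\bb_{\tau'}$. Since $\bmu\cdot\bx_t=\lambda^*+\by^*\cdot\bC\bx_t-\bD\cdot\bx_t$, optional stopping gives
\begin{equation}\label{early}
\E\sum_{t<\tau'}r_t=TV(\bb)-\E[HV(\bb_{\tau'})]-\E\sum_{t<\tau'}\bD\cdot\bx_t .
\end{equation}

For $\tau'\le t\le T$ put
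\[
Q_t=\sum_{\tau'\le l<t}\frac{e_l}{T-l}+\Big\|\sum_{\tau'\le l<t}\frac{\bm\xi_l}{T-l}\Big\|_\infty .
\]
By \eqref{dyn}, $\bb_t\ge\bb_{\tau'}-Q_t\one$ for $t\le\tau+1$. We claim that
\begin{equation}\label{late}
\bmu\cdot\bx_t\ge V(\bb_{\tau'})-K(Q_t+p_t+e_t).
\end{equation}
For $t\le\tau$, take an optimal solution for $V(\bb_{\tau'})$ and multiply its non-null weights by $(1-2(Q_t+p_t)/b)_+$. With the columns in \eqref{pess}, it is feasible for \eqref{optLP}. So $\hat V_t\ge V(\bb_{\tau'})-K(Q_t+p_t)$, and $\bmu\cdot\bx_t\ge\hat V_t-e_t$. For $t>\tau$, some entry of $\bb_{\tau+1}$ is negative. Then $Q_t=Q_{\tau+1}>b/2$, and the right side of \eqref{late} is negative.

Given the history at $\tau'$, the second term of $Q_t$ has mean at most $\sqrt{2d/(T-t+1)}$. The first terms sum over $t$ to at most $\sum_{l\ge\tau'}e_l$. Adding \eqref{early} and \eqref{late}, and allowing for one forfeited reward, we get
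\begin{equation}\label{master}
R_T\le\E\sum_{t<\tau'}\bD\cdot\bx_t+K\,\E\Big[\sqrt H+\sum_{t\ge\tau'}(e_t+p_t)\Big].
\end{equation}
So far we have used neither the form of the confidence sets nor the bonus in \eqref{pess}.

For $\tau'=1$, use $\E\sum_te_t\lesssim\sqrt T$ and the first bound of \eqref{excess} with $a=T^{-1/2}$. In general, \eqref{excess} bounds the mean of the last sum by $2a\,\E H+KL/a$, and we take $a=\sqrt{L/\E H}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop_dual}}
\begin{proof}
For $t<\tau'$ we have $\bb_t\ge\bb/2$, so the null arm is strictly feasible in \eqref{optLP}. By convex duality there is $\by_t\ge\bm0$ with
\[
\hat V_t=\lambda_t+\by_t\cdot\bb_t,\qquad\lambda_t=\max_i\max_{U_i(t)}(\tilde\mu-\by_t\cdot\tilde\bc)\ge0,\qquad\by_t\cdot\bs_t=0 .
\]
Every arm with $x_{t,i}>0$ attains $\lambda_t$. Since $\hat V_t\le2$, we have $\|\by_t\|_1\le4/b$. Define
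\[
u_i=\max_{U_i(t)}(\tilde\mu-\by_t\cdot\tilde\bc)-(\mu_i-\by_t\cdot\bc_i),\qquad D_i=D_i(\lambda_t,\by_t).
\]
Then $u_0=0$, and
\begin{equation}\label{uprop}
-Kp_t\le u_i\le K\varepsilon_{t,i},\qquad D_i\ge u_i,\ \text{ with equality if }x_{t,i}>0 .
\end{equation}

By the definition of the index, $\hat V_t\le\sum_ix_{t,i}(I_{t,i}+\lambda^*+\by^*\cdot\tilde\bc_i)\le h_t+V(\bb_t)$. Apply \eqref{gapid} to the basic solution at $\bb_t$. Its right side equals $\hat V_t-V(\bb_t)$. With Lemma \ref{lem_sym}(c), this gives
\begin{equation}\label{dualgap}
\sum_ix_i^*(D_i+Kp_t)+\bs^*\cdot\by_t\le2(h_t+Kp_t),
\end{equation}
where all terms on the left are non-negative. The bonus in \eqref{pess} gives $D_i+Kp_t\ge\nu_i(t)^{-1/2}$ for $i\ge1$, which proves (d). This is the only place where the bonus is needed.

By \eqref{dualgap} and Lemma \ref{lem_sym}(b), $\beta:=\|\by_t-\by^*\|_1\lesssim(h_t+p_t)/\kappa$. If $s_{t,j}>0$, then $y_{t,j}=0$, which proves (c). For any $i\in\cI^*$, the inequality $D_i\ge-Kp_t$ gives $\lambda_t-\lambda^*\ge-\beta-Kp_t$. In the other direction,
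\[
\lambda_t-\lambda^*\le h_t-(\by_t-\by^*)\cdot\bb_t\le h_t+2\beta,
\]
because $b_{t,j}\le2$ on $\cJ^*$ and $y_{t,j}\ge y_j^*=0$ off $\cJ^*$. Finally, $I_{t,i}\le\lambda_t-\lambda^*+\beta$ for every arm, and $I_{t,i}\ge\lambda_t-\lambda^*-\beta$ if $x_{t,i}>0$. This proves (a) and (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop_uniform}}
\begin{proof}
\textit{Step 1: sums of errors.} Let $X_i(t)=\sum_{l\le t}x_{l,i}$. For weights $0\le a_l\le x_{l,i}$ we have $X_i(l)\ge a_1+\dots+a_l$, and so $\sum_la_l/\sqrt{X_i(l)}\le2(\sum_la_l)^{1/2}$. By Lemma \ref{lem_conc}(b),
\begin{equation}\label{S1}
\sum_{l\le t}a_l\varepsilon_{l,i}\lesssim Z\Big(\log(3t)\sum_{l\le t}a_l\Big)^{1/2}.
\end{equation}
Let $i\in\cI^*\setminus\{0\}$ and $t<\tau'$. Summing Proposition \ref{prop_dual}(d) over $l\le t$ gives
\[
t\,x_i^*\,\nu_i(t)^{-1/2}\lesssim\sum_{l\le t}(e_l+p_l)\lesssim Z\sqrt{Lt}+\sqrt{Z\exp(Z)\,t}.
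\]
Since $L\le\exp(Z)$, we get $\log(t/\nu_i(t))\lesssim Z+\log(1/x_i^*)$. For optimal arms, \eqref{S1} therefore improves to
\begin{equation}\label{S2}
\sum_{l<\tau'}a_l\varepsilon_{l,i}\lesssim Z\Big(\log(3/x_i^*)\sum_{l<\tau'}a_l\Big)^{1/2},\qquad i\in\cI^* .
\end{equation}
Both bounds hold on every sample path, for all weights at once.

\textit{Step 2: one period.} Fix $t<\tau'$. Truncate the entries of $\bv_t$ to $[-\kappa/4,\kappa/4]$ and add the result to $\bb_t$. This gives $\bb'\in\cZ(\kappa/2)$ with $\|\bb'-\bb_t-\bv_t\|_\infty\le w_t:=(e_t-\kappa/4)_+$. Let $\bx'$ be the basic solution at $\bb'$, and define
\begin{gather*}
g_t=\bD\cdot\bx_t+\by^*\cdot\bs_t,\qquad o_t=\sum_{i\ge1}|x_{t,i}-x_i'|,\\
\eon_t=\sum_i\min\{x_{t,i},x_i'\}\,\varepsilon_{t,i},\qquad\eoff_t=\sum_i(x_{t,i}-x_i')_+\,\varepsilon_{t,i}.
\end{gather*}
Note that $e_t=\eon_t+\eoff_t$ and $\bC\bx_t=\bb_t+\bv_t-\bs_t$. By \eqref{uprop} and $\by_t\cdot\bs_t=0$,
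\[
(\bmu+\bu)\cdot(\bx'-\bx_t)\le\by_t\cdot(\bb'-\bb_t-\bv_t)\le Kw_t .
\]
On the other hand, $\bmu\cdot(\bx'-\bx_t)=g_t+\by^*\cdot(\bb'-\bb_t-\bv_t)\ge g_t-Kw_t$. Hence
\[
g_t\le\bu\cdot(\bx_t-\bx')+Kw_t\lesssim\eoff_t+p_to_t+w_t .
\]
Lemma \ref{lem_sym}(a) gives $\alpha o_t\le g_t+Kw_t$. Therefore
\begin{equation}\label{oneperiod}
g_t+\alpha o_t\lesssim\eoff_t+p_to_t+(\eon_t-\kappa/4)_+ .
\end{equation}

\textit{Step 3: summation.} All sums in this step are over $t<\tau'$. Let $\Gamma=\sum_t(g_t+\alpha o_t)$ and
\[
\Lambda=\sum_{i\in\cI'}\frac L{\Delta_i}+L^{1/4}\Big(\frac1\kappa+\frac{\log(3/\kappa)}\alpha\Big).
\]
We have $\bx'\le2\bx^*$, and $x\log(3/x)$ is bounded on $(0,1]$. So \eqref{S2} gives
\begin{equation}\label{eon}
\sum_{t\in\mathcal T}\eon_t\lesssim Z\sqrt{|\mathcal T|}\qquad\text{for every set $\mathcal T$ of periods before $\tau'$}.
\end{equation}
Taking $\mathcal T=\{t:\eon_t>\kappa/4\}$ shows that $\sum_t(\eon_t-\kappa/4)_+\lesssim Z^2/\kappa$.

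Let $a\in(0,1)$. An arm $i\in\cI'$ contributes at most $a\Delta_i\sum_tx_{t,i}+\sum_tx_{t,i}(\varepsilon_{t,i}-a\Delta_i)_+$ to $\sum_t\eoff_t$. By \eqref{S2} and Lemma \ref{lem_sym}(d), the arms in $\cI^*$ together contribute at most
\begin{equation}\label{offbasic}
KZ\Big(\log(3/\kappa)\sum_to_t\Big)^{1/2}\le a\alpha\sum_to_t+\frac{K^2Z^2\log(3/\kappa)}{a\alpha}.
\end{equation}
Also $p_to_t\le a\alpha o_t+2(p_t-a\alpha)_+$. By \eqref{excess}, $\E\sum_t(\eoff_t+p_to_t)\le2a\,\E\Gamma+K\Lambda/a$. Sum \eqref{oneperiod} and take $a$ to be a small constant. We obtain
\begin{equation}\label{Gamma}
\E\Gamma+\E\sum_{t<\tau'}\eoff_t\lesssim\Lambda .
\end{equation}

\textit{Step 4: the exit time.} Let $S_t=\sum_{j\in\cJ^*}s_{t,j}$, which is at most $2d$ for $t<\tau'$. Applying \eqref{eon} on the blocks $T-t\in[2^nH,2^{n+1}H)$ gives $\sum_{t<\tau'}\eon_t/(T-t)\lesssim Z/\sqrt H$. If $H>9/\kappa$, then $\bb_{\tau'}\notin\cZ(\kappa/4)$. Slack in a non-binding knapsack cannot cause this. So \eqref{dyn} and Lemma \ref{lem_conc}(b) yield
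\begin{equation}\label{exit}
H\le\frac9\kappa\qquad\text{or}\qquad\frac\kappa4\le\sum_{t<\tau'}\frac{\eoff_t+S_t}{T-t}+\frac{KZ}{\sqrt H}.
\end{equation}
Since $T-t\ge H$ in this sum,
\begin{equation}\label{EH}
\E H\lesssim\frac{L^{1/4}}{\kappa^2}+\frac1\kappa\Big(\Lambda+\E\sum_{t<\tau'}S_t\Big).
\end{equation}
By Lemma \ref{lem_sym}(d), $S_t\le g_t/\alpha$ and $\Lambda\lesssim L/(\alpha\sqrt\kappa)+L^{1/4}/\kappa$. Thus $\E H\lesssim\Lambda/(\alpha\kappa)$. Proposition \ref{prop_generic} gives $R_T\lesssim\Lambda+\sqrt{L\Lambda/(\alpha\kappa)}$, which implies the first claim.

\textit{Step 5: the two benchmarks.} Run the algorithm with $U_i(t)=\{(\mu_i,\bc_i)\}$. This is a dynamic policy for which \eqref{master} holds with $e_t=p_t=0$. For $t<\tau'$, complementary slackness gives $\bD\cdot\bx_t=S_t=0$. Hence $H\le9/\kappa$ or $\kappa/4\le Z_2/\sqrt H$. Using \eqref{master} with both choices of $\tau'$ gives $TV(\bb)+1/b-\OPT\lesssim\min\{\sqrt T,L^{1/4}/\kappa\}$. The left side equals $R_T-\Reg_T$ for every algorithm.
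\end{proof}

\subsection{Proof of Proposition \ref{prop_wall}}
\begin{proof}
Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may depend on $\gamma$ and $\eta$. Fix a non-basic variable with reduced cost $\Delta_*$ and call it critical. We count only periods $t<\tau'$.

\textit{Step 1: the other non-basic variables.} Their reduced costs are at least $\gamma^2$. By Proposition \ref{prop_dual}, such an arm $i$ is played only if $\varepsilon_{t,i}\gtrsim1$ or $e_t+p_t\gtrsim1$. Such a slack is positive only if $e_t+p_t\gtrsim1$. By Lemma \ref{lem_conc}(a) and \eqref{excess}, this happens in $O(L)$ periods in expectation.

\textit{Step 2: the critical variable.} Let $h_t'$ be $h_t$ without the term of the critical arm, if there is one. By \eqref{S2}, the part of $h'_t$ from $\cI^*$ exceeds $a$ in $O(Z^2/a^2)$ periods. By \eqref{excess}, the part from the non-critical arms in $\cI'$ has expected sum $O(L)$. Hence
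\[
\E\,\#\{t:h_t'+p_t>a\}\lesssim L^{1/4}/a^2+L/a .
\]
A critical slack is positive only if $h_t'+p_t\gtrsim\Delta_*$. The same holds when a critical arm $i$ is played with $I_{t,i}<-\eta\Delta_*$, because then $h_t=h'_t$. The expected number of these periods is $O(L^{1/4}/\Delta_*^2+L/\Delta_*)$. If the null arm is critical, this covers all of its plays.

\textit{Step 3: exploration.} Let $i\ge1$ be critical, and write $\Delta=\Delta_i$. Let $N$ be the number of its plays with $I_{t,i}\ge-\eta\Delta$. We claim that
\begin{equation}\label{quota}
\Delta\,\E N\le\frac{2(\sigma_i^2+\eta)\log_+(T\Delta^2)}{(1-4\eta)^2\Delta}+O\Big(\frac{\sqrt L}\Delta+L\Big).
\end{equation}
If $\Delta<T^{-1/2}$, use $N\le T$. If $\Delta$ exceeds a constant depending on $\eta$, use Lemma \ref{lem_conc}(a). So assume that $\Delta\ge T^{-1/2}$ and that $\Delta$ is small.

Bernstein's bound on the moment generating function and the transportation lemma \citep[Chapters 2 and 4]{boucheron2013} show that $\KL(\hat q,q')\le\rho$ implies
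\[
\E_{q'}\ell-\E_{\hat q}\ell\le\sqrt{2\rho\,\Var_{q'}(\ell)}+K\rho .
\]
Put $\rho=(1-4\eta)^2\Delta^2/(2(\sigma_i^2+\eta))$. Consider a play with $n=n_i(t)$ such that
\[
n\ge(\eta\Delta)^{-2},\qquad n\ge f(T\Delta^2)/\rho,\qquad G_{i,n}\le(\eta\Delta/K)^2 .
\]
Then $f(t/n)/n\le\rho$, the bonus is at most $\eta\Delta$, and $\E_{\hat q_{i,n}}\ell\le-\Delta+\eta\Delta$. By Pinsker's inequality, every $q'$ allowed in \eqref{conf} is within $O(\Delta)$ of $q_i$ in total variation. For small $\Delta$ we thus have $\Var_{q'}(\ell)\le\sigma_i^2+\eta$ and $K\rho<\eta\Delta$. It follows that $I_{t,i}<-\Delta+3\eta\Delta+(1-4\eta)\Delta=-\eta\Delta$.

So each play counted by $N$ violates one of the three conditions. By \eqref{block}, $\E N\le f(T\Delta^2)/\rho+O(\Delta^{-2})$, which proves \eqref{quota}.

\textit{Step 4: conclusion.} By Steps 1--3, $\E\sum_{t<\tau'}\bD\cdot\bx_t$ is at most the sum in the proposition plus $O(\sqrt L/\Delta_*+L)$. Lemma \ref{lem_sym}(d) gives $\alpha\gtrsim\Delta_*$, so $\Lambda\lesssim L/\Delta_*$. By \eqref{EH} and Steps 1 and 2, $\E H\lesssim L^{1/4}/\Delta_*^2+L/\Delta_*$. Now apply Proposition \ref{prop_generic}.
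\end{proof}

\subsection{Proof of Proposition \ref{prop_fixed}}
\begin{proof}
Constants may depend on the instance. Define
\[
\Psi(\hat q,\rho)=\max\{\E_{q'}\ell:\ \KL(\hat q,q')\le\rho\},\qquad\Psi_i=\Psi(q_i,\cdot),
\]
so that $I_{t,i}=\Psi(\hat q_{i,n},f(t/n)/n)+n^{-1/2}$ for $n=n_i(t)\ge1$. The function $\Psi$ is bounded, jointly concave and non-decreasing in $\rho$. Uniformly in $\hat q$, it tends to $\E_{\hat q}\ell$ as $\rho\to0$ and to $\max\ell$ as $\rho\to\infty$. By concavity, it changes by $O(a)$ when $\rho$, or the entries of $\hat q$, change by factors in $[1-a,1/(1-a)]$.

Let $i\in\cI'\setminus\{0\}$. By definition, $\Psi_i(\rho)>0$ for $\rho>\cK_i$. Also $\Psi_i(\rho)<0$ for $\rho<\cK_i$. Otherwise concavity would force $\Psi_i(\rho)=\max\ell=0$, so $q_i$ would be supported on $\{\ell=0\}$, contradicting $\Delta_i>0$.

Fix $0<\rho_i^-<\cK_i<\rho_i^+$, with $\rho_i^+=\infty$ if $\cK_i=\infty$. Choose $0<\eta<\Delta_*/2$ so that $\Psi_i(\rho_i^-)<-2\eta$, and $\Psi_i(\rho_i^+)>2\eta$ when $\rho_i^+$ is finite. Call a period $t<\tau'$ \textit{bad} if $\omega_t>\eta$.

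\textit{Step 1: bad periods are rare.} Let $a>0$ be a small constant and $t_0=\exp(\sqrt L)$. By \eqref{S1},
\begin{equation}\label{count}
\#\{l\le t:\ e_l+p_l>a\}\lesssim a^{-2}Z^2\log(3t)+\Pi(a/2).
\end{equation}
Let $\mathcal E$ be the event that $Z^2L+\Pi(a/2)\le\sqrt{t_0}$, and that $|\hat q_{i,n}-q_i|\le L^{-1/16}q_i$ entrywise for all $i$ and all $n>L^{1/4}$. By the inequalities of Markov and Hoeffding, $\prob(\mathcal E^c)$ decays faster than any power of $L$. On $\mathcal E$, uniformly over $i\ge1$ and $t\ge t_0/2$,
\begin{equation}\label{approx}
I_{t,i}=\Psi_i\big(\log t/\nu_i(t)\big)+\nu_i(t)^{-1/2}+o(1).
\end{equation}
To see this, write $\nu=\nu_i(t)$. If $\nu\le L^{1/4}$, both radii tend to infinity. If $\nu>L^2$, both tend to zero. In between, $f(t/\nu)=(1+o(1))\log t$.

On $\mathcal E$, for large $T$ and $t_0\le t<\tau'$, \eqref{count} provides $l\in[t/2,t]$ with $e_l+p_l\le a$. Proposition \ref{prop_dual}(a) gives $I_{l,i}\le Ka$ for all $i$. Since $\nu_i(t)\ge\nu_i(l)$, \eqref{approx} gives $I_{t,i}\le Ka+o(1)$.

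We can therefore choose $a$ so that two things hold. First, a period with $e_t+p_t\le a$ is never bad. Second, on $\mathcal E$, a period $t_0\le t<\tau'$ has all $I_{t,i}\le\eta$, and is bad only if $p_t>a$. By \eqref{count}, the number of bad periods is $O(Z^2\sqrt L+\Pi(a/2))$ on $\mathcal E$, and it is always $O(Z^2L+\Pi(a/2))$. Its mean is $o(L)$.

\textit{Step 2: the other periods.} In a period $t<\tau'$ that is not bad, $S_t=0$ and every played arm has $I_{t,i}\ge-\eta$. In particular, a non-basic null arm is not played.

Let $i\in\cI'\setminus\{0\}$. On $\mathcal E$, the condition $n_i(t)\ge L/\rho_i^-$ implies $I_{t,i}\le\Psi_i(\rho_i^-)+o(1)<-\eta$. So arm $i$ is played in at most $L/\rho_i^-+1$ of these periods. For $T/2<t<\tau'$, the bound $I_{t,i}\le\eta$ and \eqref{approx} force $\nu_i(t)\ge L/\rho_i^+$. Hence at most $L/\rho_i^--L/\rho_i^++2$ of the plays occur after $T/2$. Off $\mathcal E$, each such play still has $\varepsilon_{t,i}\gtrsim1$, so there are $O(Z+L)$ of them by Lemma \ref{lem_conc}(b). They contribute $o(1)$ in expectation. Therefore
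\[
\E\sum_{t<\tau'}\bD\cdot\bx_t\le L\sum_i\Delta_i/\rho_i^-+o(L).
\]

\textit{Step 3: the exit time.} We bound the terms of \eqref{exit}. By \eqref{S1}, the terms $\eoff_t/(T-t)$ with $t\le T/2$ sum to $O(Z\sqrt{L/T})$. This is below $\kappa/8$ except with probability $o(1/T)$. By \eqref{offbasic} and \eqref{Gamma}, the arms in $\cI^*$ contribute $O(L^{5/8})$ to $\E\sum_t\eoff_t$. Steps 1 and 2 bound the slacks and the plays of $\cI'$ after $T/2$. Thus
\[
\E H\le KL\sum_i\big(1/\rho_i^--1/\rho_i^+\big)+o(L),
\]
where $K$ does not depend on the $\rho_i^\pm$. Apply Proposition \ref{prop_generic}, let $T\to\infty$, and then let $\rho_i^\pm\to\cK_i$.
\end{proof}

\section{Lower Bounds and Proofs of the Main Results}

\subsection{Proof of Proposition \ref{prop_cm}}
\begin{proof}
Let $(\lambda',\by')$ be an optimal dual solution for $q'$. Let $G$ be the LP value of $q'$ minus that of $q$, and let $\bc_i'$ be the mean consumption under $q'_i$. Give weight $\kappa/2$ to arm $i$, and give the remaining weight to the basic solution of $q$ at $(\bb-\frac\kappa2\bc_i')/(1-\frac\kappa2)$. This shows that $G\ge\kappa\zeta/2$. Lemma \ref{lem_sym}(b) and \eqref{gapid} give $\kappa\|\by'-\by^*\|_1\le G$.

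Consider \eqref{W} under $q'$. We have $W(\lambda^*,\by^*)\ge-\zeta N_i$, and therefore
\[
W(\lambda',\by')=W(\lambda^*,\by^*)+TG+(\by'-\by^*)\cdot(\one-\bm M)\ge-\zeta N_i+G\Big(T-\frac{1+\|\bm M\|_\infty}\kappa\Big).
\]
If $N_i\le\kappa T/8$ and $1+\|\bm M\|_\infty\le\kappa T/2$, the right side is at least $\kappa\zeta T/8$. The variable $W(\lambda',\by')$ is non-negative and has mean at most $R_T(q')$. The inequalities of Markov and Chebyshev give
\[
\prob_{q'}(N_i\le\kappa T/8)\le\frac{8R_T(q')}{\kappa\zeta T}+\frac K{\kappa^2T},\qquad\prob_q(N_i>\kappa T/8)\le\frac{8\,\E_q[N_i]}{\kappa T}.
\]
By the Bretagnolle--Huber inequality and the divergence decomposition \citep[Theorem 14.2 and Lemma 15.1]{lattimore2020}, these two probabilities sum to at least $\frac12\exp(-\E_q[N_i]\KL(q_i,q_i'))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_bayes}}
\begin{proof}
We use two elementary facts. First, if $\prob(X<a,\mathcal A)\le\beta a$ for all $a>0$, and $J\ge1$, then integrating the tail gives
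\begin{equation}\label{int1}
\E\big[\min\{\sqrt T,J/X\};\mathcal A\big]\le J(1+\beta L).
\end{equation}
Second, let $F\ge0$ be bounded and non-decreasing with $F(a)\lesssim a$. Integration by parts gives
\begin{equation}\label{int2}
\int_0^\infty\frac{2\log_+(Ta^2)}a\,dF(a)=\int_{T^{-1/2}}^\infty\frac{2F(a)\,(\log(Ta^2)-2)}{a^2}\,da .
\end{equation}
We have $\int_{T^{-1/2}}^1\log(Ta^2)\,da/a=L^2/4$. After division by $L^2$, all limit points of \eqref{int2} therefore lie between $\frac12\liminf_{a\downarrow0}F(a)/a$ and $\frac12\limsup_{a\downarrow0}F(a)/a$.

By Proposition \ref{prop_uniform}, Lemma \ref{lem_prior} and \eqref{int1}, $\E_\pi[R_T-\Reg_T]=O(L^{5/4})$. It suffices to prove both claims for $R_T$.

\textit{Upper bound.} Let $\mathcal G=\{\kappa\ge\gamma,\ \Delta_{**}\ge\gamma^2\}$. On $\mathcal G$ we use Proposition \ref{prop_wall} and $R_T\lesssim\sqrt T$. By Lemma \ref{lem_prior} and \eqref{int2}, the main term has mean at most $(c^*(\pi)+K\eta+o(1))L^2$. By \eqref{int1} and $\E_\pi[\Delta_*^{-1/2}]<\infty$, the truncated error term has mean at most $K_{\gamma,\eta}L^{13/8}$.

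On $\mathcal G^c$ we use Proposition \ref{prop_uniform} and $R_T\lesssim\sqrt T$. Splitting $\alpha$, respectively $\kappa$, into dyadic ranges in Lemma \ref{lem_prior} gives
\[
\prob_\pi(\kappa\alpha^{1/2}<a)\lesssim a,\qquad\prob_\pi(\alpha\kappa^{3/4}<a,\ \kappa<\gamma)\lesssim\gamma^{1/4}a .
\]
If $\kappa\ge\gamma$, then $\alpha\kappa^{3/4}\gtrsim\gamma^{7/4}\Delta_*$ by Lemma \ref{lem_sym}(d). So
\[
\prob_\pi(\alpha\kappa^{3/4}<a,\ \kappa\ge\gamma,\ \Delta_{**}<\gamma^2)\lesssim\gamma^{-7/4}a\cdot\gamma^2=\gamma^{1/4}a .
\]
By \eqref{int1}, $\E_\pi[R_T;\mathcal G^c]\lesssim\gamma^{1/4}L^2+L^{13/8}$. Let $T\to\infty$ and then $\gamma,\eta\to0$.

\textit{Lower bound.} As in \citet{lai1987}, we pair each instance in which arm $i$ is slightly inferior with one in which it is optimal. We may restrict attention to horizons with $\E_\pi[R_T]\le(c^*(\pi)+1)L^2$. Fix $i\in[m]$ and $\gamma,\eta\in(0,1)$, and let constants depend on them.

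Let $\mathcal O_\gamma$ be the set where $\pi>\gamma$, every $\bth_l$ is at distance more than $\gamma$ from $\partial\Theta$, and the LP without arm $i$ has knapsack radius above $\gamma$. Let $A_i^\gamma$ be the integral \eqref{cstar} restricted to $\mathcal O_\gamma$. Then $A_i^\gamma\uparrow A_i$ as $\gamma\downarrow0$. The conditions defining $\mathcal O_\gamma$ are open in $\mu_i$, so Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf_{a\downarrow0}\ a^{-1}\E_\pi[\sigma_i^2;\ \mathcal O_\gamma,\ 0<\Delta_i\le a]\ge A_i^\gamma .
\end{equation}

Let $\mathcal S=\mathcal O_\gamma\cap\{T^{-1/2}\le\Delta_i\le a_0\}$ for a small constant $a_0$. On $\mathcal S$ we have $\ell=\bm w\cdot\bm\phi-\lambda^{(i)}$, where $\bm w=(1,-\by^{(i)},\bm0)$ does not depend on $\bth_i$. Let $\bm\Sigma$ be the covariance of $\bm\phi$ under $q_i$. Then $\sigma_i^2=\bm w^\top\bm\Sigma\bm w\gtrsim1$. Define $q'$ by replacing $\bth_i$ with
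\[
\bth_i'=\bth_i+(1+\eta)\Delta_i\,\bm n(\bth_i),\qquad\bm n=\bm\Sigma\bm w/\sigma_i^2 .
\]
Then $\E_{q_i'}\ell=\eta\Delta_i$. The Fisher information in the mean parameter is $\bm\Sigma^{-1}$, and $\bm n^\top\bm\Sigma^{-1}\bm n=\sigma_i^{-2}$. So for small $a_0$,
\[
\KL(q_i,q_i')\le(1+\eta)^3\Delta_i^2/(2\sigma_i^2).
\]
The map $\bth_i\mapsto\bth_i'$ is injective, because $\bth_i'$ determines $\Delta_i$, the function $\bm n$ is Lipschitz, and $a_0$ is small. Its Jacobian is $\det(\bm I-(1+\eta)\bm n\bm w^\top)+O(\Delta_i)=-\eta+O(\Delta_i)$. By uniform continuity, $\pi\ge\gamma/2$ on its image. Since $R_T\ge0$, a change of variables gives
\begin{equation}\label{push}
\E_\pi[R_T(q');\mathcal S]\lesssim\E_\pi[R_T]\lesssim L^2 .
\end{equation}

We claim that on $\mathcal S$, for large $T$,
\begin{equation}\label{pointwise}
\Delta_i\E_q[N_i]\ge\frac{2\sigma_i^2\,(\log(T\Delta_i^2)-3\log L)}{(1+\eta)^3\Delta_i}-\frac{KR_T(q')}L .
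\end{equation}
The first term on the right is at most $KL/\Delta_i$. So \eqref{pointwise} holds if $R_T(q')\ge L^2/\Delta_i$ or if $\E_q[N_i]\ge L^2/\Delta_i^2$. Otherwise Proposition \ref{prop_cm} gives $\E_q[N_i]\KL(q_i,q_i')\ge\log(T\Delta_i^2)-3\log L$, and \eqref{pointwise} follows.

Integrate \eqref{pointwise} over $\mathcal S$. By \eqref{int1} and \eqref{push}, the two negative terms cost $O(L\log L)$. By \eqref{int2} and \eqref{fatou},
\[
\liminf_{T\to\infty}\ L^{-2}\,\E_\pi\big[\Delta_i\E_q[N_i]\big]\ge\frac{A_i^\gamma}{2(1+\eta)^3}.
\]
Sum over $i$, apply Lemma \ref{lem_generic}, and let $\gamma,\eta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_conj}}
\begin{proof}
The upper bounds are Propositions \ref{prop_generic} and \ref{prop_fixed}. For the lower bound, Proposition \ref{prop_uniform} gives $R_T-\Reg_T=o(L)$ on every non-degenerate instance. Let $i\in\cI'\setminus\{0\}$ have $\cK_i<\infty$. If $q'$ in Proposition \ref{prop_cm} is non-degenerate, then $R_T(q')$ and $\E_q[N_i]\le R_T(q)/\Delta_i$ are both $o(T^a)$ for all $a>0$. Hence $\E_q[N_i]\ge(1-o(1))L/\KL(q_i,q_i')$. By Lemma \ref{lem_generic}, it remains to approach $\cK_i$ through non-degenerate instances.

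Take $q_i'$ nearly optimal for $\cK_i$. Mixing it with $q_i$ makes $\zeta>0$ as small as we wish without increasing the divergence. Now pivot on arm $i$ from the optimal basis of $q$. The ratio test has a tie only if $\bc_i'$ lies on one of finitely many hyperplanes. Since $\Omega$ is not contained in a hyperplane, an arbitrarily small further mixture avoids them. The new basic variables are then positive.

The step length is at most $1$, so the pivot element is at least the smallest basic variable of $q$. The leaving variable gets a positive reduced cost. The other non-basic reduced costs change by $O(\zeta)$ and stay positive. So $q'$ is non-degenerate.

Algorithm \ref{alg} belongs to the class covered by the lower bound, so its limit exists.
\end{proof}

\subsection{Proof of Proposition \ref{prop_box}}
\begin{proof}
By Hoeffding's inequality, all the boxes contain the true columns except with probability $O(T^{-3})$. On this event set $p_t=0$, and note that $\varepsilon_{t,i}^2\lesssim L/\nu_i(t)$. Off it set $p_t=1$. Then \eqref{pess} holds without the bonus. Lemma \ref{lem_conc}(a) and \eqref{excess} hold, except that now $\E\sum_te_t\lesssim\sqrt{TL}$. So \eqref{master} gives the worst-case bound. The second claim of Proposition \ref{prop_generic} and Proposition \ref{prop_dual}(a)--(c) also remain valid.

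Fix a non-degenerate instance, and let constants depend on it. The argument in Step 1 of the proof of Proposition \ref{prop_wall} now applies to every non-basic variable. It gives $\E\sum_{t<\tau'}(\bD\cdot\bx_t+S_t)=O(L)$. On the event above, the argument for \eqref{S1} gives $\sum_{t\in\mathcal T}e_t\lesssim\sqrt{Z_1L|\mathcal T|}$ for every set $\mathcal T$ of periods. Using this in place of \eqref{eon} in the derivation of \eqref{exit}, we get
\[
H\lesssim1+\sum_{t<\tau'}S_t+Z_1L+Z_2^2 .
\]
Since $\E Z_1\lesssim1$ and $\E Z_2^2\lesssim L$, we have $\E H=O(L)$. Proposition \ref{prop_generic} gives $R_T=O(L)$.
\end{proof}

\end{document}
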